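# A Short Proof of the Denisov–Semenov Convergence Theorem for the Adaptive Forward-Reflected-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denisov and Semenov proved weak convergence of an adaptive forward-reflected-backward algorithm for solvable variational inequalities with a monotone Lipschitz continuous operator. Their setting is a 2-uniformly convex and uniformly smooth Banach space with a sequentially weakly continuous duality mapping. We give a shorter proof for the same algorithm and the same range of parameters. The energy of the method is treated as a function of the test point, and consecutive energies differ by an affine function. One lower bound then gives both descent and boundedness, and one limit formula shows both that a weak cluster point is a solution and that it is unique. Uniform continuity of the duality mapping is not used, so uniform smoothness of the space can be weakened to smoothness.

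**Keywords**

Variational inequality, monotone operator, forward-reflected-backward algorithm, adaptive step size, generalized projection, 2-uniformly convex Banach space, weak convergence

## 1. Introduction

Variational inequalities give a common form to constrained minimization, saddle point problems and free boundary problems [1]. For a closed convex subset $C$ of a Hilbert space and a monotone $L$-Lipschitz operator $A$, one seeks $x\in C$ with $(Ax,y-x)\ge0$ for all $y\in C$. The extragradient method of Korpelevich [2] uses two projections and two values of $A$ per step. Popov [3] saved one value of $A$. The forward-reflected-backward algorithm of Malitsky and Tam [4],

$$x_{n+1}=P_C\big(x_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big),$$

where $P_C$ is the metric projection, needs only one of each. Its analysis in [4] rests on the energy

$$\|z-x_n\|^2+2\lambda_{n-1}(Ax_n-Ax_{n-1},z-x_n)+\tfrac12\|x_n-x_{n-1}\|^2,$$

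where $z$ is a solution. The middle term is estimated once to show that the energy decreases, and again to bound the energy from below.

Morin, Banert and Giselsson [5] absorb this term into the squared distance from $z$ to a corrected iterate, using identities for the Hilbert norm. Ou, Themelis and Latafat [6] work in $\mathbb R^d$ with a different energy. It allows other reflection coefficients, but gives a smaller range of constant steps for the iteration above. Bregman versions for inclusions in reflexive spaces are studied in [7].

Denisov and Semenov [8] considered a 2-uniformly convex and uniformly smooth Banach space. They replaced $P_C$ by the generalized projection of Alber [9] and chose the steps without knowledge of $L$. Their main result [8, Theorem 1] is weak convergence to a solution, provided that one exists and the duality mapping $J$ is sequentially weakly continuous. Once the energy is under control, the proofs in [4, 5, 8] all pass through three further stages:

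1. A residual tends to zero in norm, so weak cluster points are solutions. In [8] this uses the uniform continuity of $J$ on bounded sets.
2. The distance from $x_n$ to each solution converges. In [8] it is measured by the Alber functional.
3. An argument of Opial's type [10] excludes a second cluster point.

In this paper we prove the theorem of [8] by regarding the energy as a function $W_n(y)$ on the whole space, equal to $\|y\|^2$ plus an affine function. A single lower bound for $W_n$ gives descent when evaluated at the next iterate, and boundedness when evaluated at a solution. The three stages above are replaced by one computation, the pointwise limit of $W_n$ along a weakly convergent subsequence. No residual has to converge in norm. Hence we need only smoothness of the space in place of uniform smoothness, with the other assumptions of [8] retained.

Several ingredients are borrowed. Our energy is that of [4, 8] with a different last term, and the vector $u_n$ below is the dual-space form of the corrected iterate of [5]. Balancing squared prediction errors against squared increments is familiar from optimistic online learning [11]. Inequalities at arbitrary feasible test points, and affine perturbations of a fixed strongly convex function, are standard in estimates of gap functions; see, e.g., [12]. We use the device of Minty [13], and identifying the limit as a unique minimizer is a form of Opial's idea [10]. The contribution here is the shorter route through these ingredients.

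## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$, dual norm $\|\cdot\|_*$ and pairing $\langle\cdot,\cdot\rangle$. Weak convergence is written $\rightharpoonup$. Throughout, $E$ is *smooth* (its norm is Gâteaux differentiable away from the origin) and *2-uniformly convex* (its modulus of convexity satisfies $\delta_E(t)\ge ct^2$ for some $c>0$).

We use the following textbook facts [14]. The space $E$ is reflexive. The normalized duality mapping $J:E\to E^*$, determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$, is a bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$.

The Alber functional [9] is

$$\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2 .$$

Clearly $\phi(x,x)=0$. The algorithm takes as input a constant $\mu\ge1$ whose defining property is

$$\phi(y,x)\ge\frac1\mu\|y-x\|^2\qquad\forall x,y\in E. \tag{1}$$

Every smooth 2-uniformly convex space has such a constant [15].

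For a nonempty closed convex set $C\subseteq E$, the generalized projection $p=\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$ [9]. If $y\in C$, the derivative of $t\mapsto\phi(p+t(y-p),x)$ at $t=0$ is nonnegative. Thus

$$\langle Jp-Jx,y-p\rangle\ge0\qquad\forall y\in C. \tag{2}$$

## 3. Algorithm

Let $C\subseteq E$ be nonempty, closed and convex, and let $A:E\to E^*$ be monotone and $L$-Lipschitz on $C$, with $L>0$. Write $S$ for the solution set of the problem

$$\text{find } x\in C:\quad\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.$$

Solutions will be recognized by Minty's test:

$$w\in C\ \text{ and }\ \langle Ay,w-y\rangle\le0\ \ \forall y\in C\quad\Longrightarrow\quad w\in S. \tag{3}$$

To verify it, take $y=w+t(v-w)$ with $v\in C$ and $0<t\le1$. This gives $\langle A(w+t(v-w)),v-w\rangle\ge0$, and we let $t\to0$.

**Algorithm 1** ([8]).

**Initialization.** Take $x_0,x_1\in E$, $\lambda_0,\lambda_1>0$ and $\tau\in\big(0,\frac1{2\mu}\big)$.

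**Iteration.** For $n=1,2,\dots$ put

$$x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_{n-1}(Ax_n-Ax_{n-1})\big),$$

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \tau\dfrac{\|x_{n+1}-x_n\|}{\|Ax_{n+1}-Ax_n\|_*}\right\}&\text{if }Ax_{n+1}\ne Ax_n,\\[2mm] \lambda_n&\text{otherwise.}\end{cases}$$

The steps $\lambda_1,\lambda_2,\dots$ do not increase. Since $x_n\in C$ for $n\ge2$, they never fall below $\min\{\lambda_2,\tau/L\}$. Hence $\lambda_n\to\lambda_\infty>0$.

**Remark 1.** In [8] the algorithm stops when $x_{n-1}=x_n=x_{n+1}$. If it is continued, the point and the step remain unchanged forever. We therefore omit the stopping test, and Theorem 1 covers this case as well.

## 4. Main inequality

For $n\ge1$ and $y\in E$ define

$$e_n=\lambda_{n-1}(Ax_n-Ax_{n-1}),\qquad u_n=Jx_n-e_n,$$

$$W_n(y)=\phi(y,x_n)+2\langle e_n,y-x_n\rangle+2\mu\|e_n\|_*^2 .$$

Collecting the terms that contain $y$, we have

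$$W_n(y)=\|y\|^2-2\langle u_n,y\rangle+W_n(0). \tag{4}$$

From (1) and Young's inequality $2\|e_n\|_*\|y-x_n\|\le2\mu\|e_n\|_*^2+\frac1{2\mu}\|y-x_n\|^2$ we get

$$W_n(y)\ge\frac1{2\mu}\|y-x_n\|^2\qquad\forall y\in E. \tag{5}$$

**Lemma 1.** For all $n\ge1$ and $y\in C$, the iterates of Algorithm 1 satisfy

$$W_n(y)-W_{n+1}(y)\ge\frac1{2\mu}\|x_{n+1}-x_n\|^2-2\mu\|e_{n+1}\|_*^2+2\lambda_n\langle Ay,x_{n+1}-y\rangle .$$

**Proof.** By (4), the function $W_n-W_{n+1}$ is affine. Expanding it at $x_{n+1}$ gives

$$W_n(y)-W_{n+1}(y)=W_n(x_{n+1})-W_{n+1}(x_{n+1})+2\langle u_{n+1}-u_n,y-x_{n+1}\rangle .$$

We compare the three terms on the right with those in the statement. First, $W_n(x_{n+1})\ge\frac1{2\mu}\|x_{n+1}-x_n\|^2$ by (5). Second, $W_{n+1}(x_{n+1})=2\mu\|e_{n+1}\|_*^2$ by definition. Third, we have

$$x_{n+1}=\Pi_CJ^{-1}(u_n-\lambda_nAx_n),\qquad Jx_{n+1}+\lambda_nAx_n=u_{n+1}+\lambda_nAx_{n+1},$$

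so (2) and the monotonicity of $A$ give

$$\langle u_{n+1}-u_n,y-x_{n+1}\rangle\ge\lambda_n\langle Ax_{n+1},x_{n+1}-y\rangle\ge\lambda_n\langle Ay,x_{n+1}-y\rangle .\qquad\blacksquare$$

## 5. Convergence

A uniformly smooth space is smooth, so the following statement contains [8, Theorem 1].

**Theorem 1.** Let $E$ be a smooth 2-uniformly convex Banach space, let $C\subseteq E$ be nonempty, closed and convex, and let $A:E\to E^*$ be monotone and Lipschitz continuous on $C$. Suppose that $S\ne\varnothing$ and that $J$ is sequentially weakly continuous, i.e., $v_k\rightharpoonup v$ implies $Jv_k\rightharpoonup Jv$. Then the sequence $(x_n)$ of Algorithm 1 converges weakly to a point of $S$.

**Proof.** The step size rule gives

$$\|e_{n+1}\|_*\le\tau\frac{\lambda_n}{\lambda_{n+1}}\|x_{n+1}-x_n\| . \tag{6}$$

Here $\lambda_n/\lambda_{n+1}\to1$ and $2\mu\tau^2<\frac1{2\mu}$. By Lemma 1, there are $\varepsilon>0$ and $N$ such that

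$$W_n(y)-W_{n+1}(y)\ge\varepsilon\|x_{n+1}-x_n\|^2+2\lambda_n\langle Ay,x_{n+1}-y\rangle\qquad\forall n\ge N,\ y\in C. \tag{7}$$

For $y=z\in S$ the last term is nonnegative. So the nonnegative sequence $(W_n(z))_{n\ge N}$ is nonincreasing and has a finite limit, which we call $W(z)$. Since $S\ne\varnothing$, it follows that $(x_n)$ is bounded by (5), that $x_{n+1}-x_n\to0$ by (7), and that $e_n\to0$ by (6).

Let $x_{n_k}\rightharpoonup w$ be any weakly convergent subsequence. Then $w\in C$, because $C$ is closed and convex, and $u_{n_k}=Jx_{n_k}-e_{n_k}\rightharpoonup Jw$. By (4),

$$W_n(y)=W_n(z)+\|y\|^2-\|z\|^2-2\langle u_n,y-z\rangle,$$

and therefore

$$\lim_{k\to\infty}W_{n_k}(y)=W(z)+\phi(y,w)-\phi(z,w)\qquad\forall y\in E,\ z\in S. \tag{8}$$

We also have $x_{n_k+1}\rightharpoonup w$, so (8) applies to this subsequence too, and $W_{n_k+1}(y)$ has the same limit. The left side of (7) thus tends to zero along $(n_k)$. This yields $2\lambda_\infty\langle Ay,w-y\rangle\le0$ for all $y\in C$, and $w\in S$ by (3).

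We may now take $z=w$ in (8), which gives

$$W(y)=W(w)+\phi(y,w)\qquad\forall y\in S.$$

By (1), $w$ is the unique minimizer of $W$ on $S$. The function $W$ does not depend on the subsequence, so all weakly convergent subsequences of $(x_n)$ have the same limit $w\in S$. As $(x_n)$ is bounded and $E$ is reflexive, $x_n\rightharpoonup w$. $\blacksquare$

The result for a constant step [8, Theorem 2] is a special case.

**Theorem 2.** Under the assumptions of Theorem 1, let $L>0$ be a Lipschitz constant of $A$ on $C$, and let $\lambda\in\big(0,\frac1{2\mu L}\big)$. For any $x_0,x_1\in E$, the sequence

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-2\lambda Ax_n+\lambda Ax_{n-1})$$

converges weakly to a point of $S$.

**Proof.** Start Algorithm 1 from the points $x_2,x_3\in C$, with both initial steps equal to $\lambda$ and with $\tau=\lambda L$. The second entry of the minimum in the step size rule is always at least $\tau/L=\lambda$. So the step never changes, and the algorithm produces $x_4,x_5,\dots$. Theorem 1 applies. $\blacksquare$

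## 6. Conclusions

We have proved weak convergence of the adaptive forward-reflected-backward algorithm for every $\tau\in\big(0,\frac1{2\mu}\big)$. The result applies to solvable monotone Lipschitz variational inequalities in a smooth 2-uniformly convex space with a sequentially weakly continuous duality mapping.

The proof rests on the two properties (4) and (5) of the energy, and it applies Young's inequality once. In comparison with [8], it does without the three-point identity for $\phi$, the splitting of the reflected term, and the separate proof that the energy is eventually nonnegative. It also needs neither the convergence of $\phi(z,x_n)$ nor the relation $\|Jx_{n+1}-Jx_n\|_*\to0$, which is where [8] uses uniform smoothness. Sequential weak continuity of $J$ remains an assumption, and it enters only through formula (8).

## References

[1] D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, SIAM, Philadelphia, 2000.

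[2] G. M. Korpelevich, An extragradient method for finding saddle points and for other problems, Matecon 12 (1976) 747–756.

[3] L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, Mathematical Notes 28 (1980) 845–848.

[4] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM Journal on Optimization 30 (2020) 1451–1472.

[5] M. Morin, S. Banert, P. Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481 (2021).

[6] H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936 (2026).

[7] C. Izuchukwu, S. Reich, Y. Shehu, Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces, arXiv:2206.08240 (2022).

[8] S. Denisov, V. Semenov, Convergence of adaptive forward-reflected-backward algorithm for solving variational inequalities, in: II International Scientific Symposium "Intelligent Solutions" (IntSol-2021), Kyiv–Uzhhorod, 2021.

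[9] Y. I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15–50.

[10] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bulletin of the American Mathematical Society 73 (1967) 591–597.

[11] A. Rakhlin, K. Sridharan, Optimization, learning, and games with predictable sequences, in: Advances in Neural Information Processing Systems 26, 2013.

[12] Yu. Nesterov, Dual extrapolation and its applications to solving variational inequalities and related problems, Mathematical Programming 109 (2007) 319–344.

[13] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[14] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

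[15] K. Aoyama, F. Kohsaka, Strongly relatively nonexpansive sequences generated by firmly nonexpansive-like mappings, Fixed Point Theory and Applications 2014, article 95.
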